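\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}

\begin{center}
{\bf A SHORT PROOF OF THE GENERIC CHAINING BOUND}

\vspace{3mm}
{\bf FOR THE MAXIMUM OF A RANDOM FIELD,}

\vspace{3mm}
{\bf WITH A CORRECTED COVERING RADIUS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

Under an exponential moment condition and a chaining condition, Ostrovsky and
Rogover bounded the tail of the maximum of a random field by
$(1+e^C)\,N\,e^{-\phi^*(u)}$, where $N$ is a covering number. We obtain this
bound by taking the expectation of one pointwise inequality. For $0<C<1$ we get
it with their covering radius. For $C\ge1$ we get it with a corrected radius,
and an example shows that the printed radius makes the statement false.

\vspace{3mm}

{\it Key words:} Generic chaining, random field, supremum, covering number,
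exponential moment, Young--Fenchel transform.

\vspace{3mm}

{\it Mathematics Subject Classification (2020):} primary 60G17; secondary
60E15, 60G70.

\vspace{5mm}

{\bf 1. Introduction. Notation. The problem.}
Consider a centered separable random field $\xi(t)$ on a semi-metric space
$(T,d)$, and put
$$
Q(u)=\Prob\Big(\sup_{t\in T}\xi(t)>u\Big),\qquad
Q_+(u)=\Prob\Big(\sup_{t\in T}|\xi(t)|>u\Big).
$$
We write $S(t,\delta)$ for the closed ball with center $t$ and radius $\delta$,
and $N(\delta)$ for the least number of such balls that cover $T$.

The main theorem of Ostrovsky and Rogover [6, Theorem 1] states that
$$
Q(u)\le(1+e^C)\,N\big(C\,\Delta(C,u)\big)\,e^{-\phi^*(u)},
\qquad C>0,\quad u\ge u_0(C). \eqno(1)
$$
Its hypotheses and the functions $\phi^*$ and $\Delta$ are described in
Section 2.

{\bf We give a short direct proof of this theorem, with the covering radius
corrected in the range where (1) is false.}

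Under the hypotheses of [6], we prove the bound for all $C>0$, all $u\ge1$ and
every radius smaller than $\Delta(C,u)$. For $C<1$ this contains (1). For each
$C\ge1$, Example A in Section 5 satisfies the hypotheses and violates (1) at
arbitrarily large levels $u$.

For majorizing measures and generic chaining see [3], [10], [11], and for
bounds on $Q(u)$ through entropy see [5]. Ostrovsky and Sirota
[7, Proposition 4.2], [8, Section 6] give relatives of (1) with other distances
and hypotheses, relying on the Kwapie\'n--Rosi\'nski and Arnold--Imkeller
inequalities. The chaining tail bounds of Dirksen [2] lose a constant factor in
the exponent. We know of no argument for the theorem of [6] other than the
original one.

That argument first derives an oscillation lemma from the infinite chaining
expansion. It then splits the level as $\alpha u+\beta u$ with
$\alpha,\beta>0$, applies a tail estimate from the theory of $B(\phi)$ spaces,
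compares $\phi^*(\alpha u)$ with $\phi^*(u)$, and sums over a cover. We keep the
cover, as in [6], and the addition of increments along a chain, as in [10]. The
other steps are replaced by inequality (9) below, which is the
Bernstein--Chernoff device used at a single value of the parameter. The factor
$e^C$ then appears by itself, and no threshold $u_0(C)$ is needed.

\vspace{3mm}

{\bf 2. Auxiliary definitions and facts.}
Let $\phi:\mathbb R\to[0,\infty]$ be even, convex, and finite exactly on an
interval $(-\lambda_0,\lambda_0)$, where $0<\lambda_0\le\infty$. Assume that
$\phi(\lambda)/\lambda$ tends to $0$ as $\lambda\to0$ and to $\infty$ as
$\lambda\uparrow\lambda_0$. All the functions allowed in [6] are of this kind.
The transform $\phi^*(u)=\sup_\lambda(\lambda u-\phi(\lambda))$ is a convex
increasing bijection of $[0,\infty)$. Its right derivative $\lambda_u$ at $u>0$
is positive, and the supremum is attained there (the equality case of Young's
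inequality, [9, Theorem 23.5]):
$$
\phi^*(u)=\lambda_u u-\phi(\lambda_u). \eqno(2)
$$

{\sc The moment condition} is that, for all $s,t\in T$ and
$\lambda\in\mathbb R$,
$$
\E e^{\lambda\xi(t)}\le e^{\phi(\lambda)},\qquad
\E e^{\lambda(\xi(t)-\xi(s))}\le e^{\phi(\lambda d(t,s))}. \eqno(3)
$$
The $B(\phi)$ norm $\|V\|$ of a random variable [4] is the least $\tau\ge0$ such
that $\E e^{\lambda V}\le e^{\phi(\lambda\tau)}$ for all $\lambda$. The setting
of [6] is $\sup_t\|\xi(t)\|=1$ with the {\it natural} distance
$d(t,s)=\|\xi(t)-\xi(s)\|$, so (3) holds there by definition. Condition (3)
makes $\xi$ continuous in probability, because for a fixed $\lambda\ne0$
$$
1+\tfrac12\lambda^2\,\E(\xi(t)-\xi(s))^2
\le\E\cosh\big(\lambda(\xi(t)-\xi(s))\big)\le e^{\phi(\lambda d(t,s))}.
$$

A {\it chaining} $R$ of a ball $S=S(t_0,\delta)$ consists of finite sets
$T_0=\{t_0\}$, $T_1,T_2,\ldots\subset S$ whose union is dense in $S$,
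nearest-point maps $\pi_n:S\to T_n$, and positive weights
$\gamma_1,\gamma_2,\ldots$ The pairs $(\pi_{n-1}t,\pi_nt)$ are its {\it links}
of level $n$. Put
$$
\ell_n(t)=d(\pi_nt,\pi_{n-1}t),\qquad
L(R)=\sup_{t\in S}\sum_{n\ge1}\ell_n(t)/\gamma_n,
$$
$$
D(v)=\bigcup_{n\ge1}\ \bigcup_{t\in S}
\big\{\xi(\pi_nt)-\xi(\pi_{n-1}t)>v\,\ell_n(t)/\gamma_n\big\}.
$$
This is a countable union, since each level has finitely many links. We call
$R$ {\it admissible} if it satisfies {\sc the chaining condition} [6, (16)]:
$$
\Prob(D(v))\le e^{-\phi^*(v/2)},\qquad v\ge2. \eqno(4)
$$

Fix a class $A$ of admissible chainings and define
$$
\begin{aligned}
K(\delta)&=\sup_{t_0\in T}\ \inf\{L(R):\ R\in A
\text{ is a chaining of }S(t_0,\delta)\},\\
\Delta(C,u)&=\inf\{\delta\in(0,1):\ 2u\lambda_uK(\delta)\ge C\}.
\end{aligned} \eqno(5)
$$
An empty infimum means $\infty$ in the first line and $1$ in the second.

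In [6] the class $A$ consists of the admissible chainings whose weights satisfy
$$
\sum_{n\ge1}1/\gamma_n=1,\qquad\gamma_1\ge3. \eqno(6)
$$
It is also assumed there that $(T,d)$ is complete and that $K(\delta)\to0$ as
$\delta\to0$. The threshold $u_0(C)$ is a level beyond which
$\Delta(C,u)\le K_0/2$, where $K_0=\sup_{\delta<1}K(\delta)$.

The definition of $K$ in [6] puts the infima over sets and weights before the
supremum over $t_0$. As Lemma 1 of [6] requires, we understand that each ball
has its own sets, and that the weights are ones for which (4) holds. If all
balls must share the same weights, $K$ can only increase, and both Theorem 1
and Example A below remain valid.

\vspace{3mm}

{\bf 3. Main result.}

{\bf Theorem 1.} {\it Let the separable field $\xi$ satisfy (3), and let $K$ be
defined by any class $A$ of admissible chainings. Then for all $u\ge1$ and
$\delta>0$}
$$
Q(u)\le\big(1+e^{2u\lambda_uK(\delta)}\big)\,N(\delta)\,e^{-\phi^*(u)}.
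\eqno(7)
$$
{\it In particular, for every $C>0$,}
$$
Q(u)\le(1+e^C)\,N(\delta)\,e^{-\phi^*(u)},\qquad 0<\delta<\Delta(C,u).
\eqno(8)
$$
{\it The radius $\delta=\Delta(C,u)$ is also allowed if it is positive and $K$
is left continuous there. If $K(\delta)\to0$ as $\delta\to0$, then (1) holds for
all $0<C<1$ and $u\ge1$.}

{\it If the chainings in $A$ are admissible for $-\xi$ as well, the same bounds,
multiplied by $2$, hold for $Q_+(u)$.}

\vspace{2mm}

{\bf Proof.} We may assume that $N=N(\delta)$ and $K(\delta)$ are finite. Fix
$\kappa>K(\delta)$ and cover $T$ by balls $S(t_i,\delta)$, $1\le i\le N$. In the
$i$th ball choose a chaining from $A$ with $L<\kappa$, and let $D_i$ be its
event $D(2u)$.

Let $t$ lie in the $i$th ball. Outside $D_i$, adding the increments over the
first $n$ links gives $\xi(\pi_nt)\le\xi(t_i)+2u\kappa$ for every $n$. Since
$\inf_nd(t,\pi_nt)=0$ and $\xi$ is continuous in probability, $\xi(t)$ obeys the
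same bound almost surely outside $D_i$. By separability only countably many $t$
matter. Hence, almost surely,
$$
\ind\Big\{\sup_{t\in T}\xi(t)>u\Big\}\ \le\
\sum_{i=1}^N\Big(\ind_{D_i}+e^{\lambda_u(\xi(t_i)+2u\kappa-u)}\Big),
\eqno(9)
$$
because if the supremum exceeds $u$ and no $D_i$ occurs, one of the exponents
is positive. Take expectations. By (4), (3) and (2),
$$
Q(u)\le N\Big(e^{-\phi^*(u)}
+e^{2u\lambda_u\kappa}\,e^{\phi(\lambda_u)-\lambda_uu}\Big)
=N\big(1+e^{2u\lambda_u\kappa}\big)e^{-\phi^*(u)}.
$$
Letting $\kappa\downarrow K(\delta)$ proves (7).

The remaining statements are special cases. By (5), $2u\lambda_uK(\delta)<C$
for $\delta<\Delta=\Delta(C,u)$, and left continuity gives
$2u\lambda_uK(\Delta)\le C$. If $K(\delta)\to0$ and $C<1$, then
$0<C\Delta<\Delta$. For $Q_+$, add the bounds for $\xi$ and $-\xi$.
\hfill$\Box$

\vspace{2mm}

{\bf Remark 1.} Step 1 of the proof in [6] treats balls whose radius satisfies
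$2u\lambda_uK(\delta)\le C$. Step 2 applies the result to balls of radius
$C\Delta$, which need not satisfy this inequality. That is where (1) goes wrong.
Inequality (7) covers all the radii of Step 1, for every $C>0$, with the same
constant.

{\bf Remark 2.} The bound for $Q_+$ is stated in [6] without a separate
hypothesis. The events that make up $D(v)$ are written there with both signs of
the increment, and the two forms are treated as equal. We have made the use of
both signs explicit, and we do not claim the two-sided bound from (4) for $\xi$
alone.

\vspace{2mm}

The proof did not use the normalization (6), which is very restrictive
(Example B). Without it, the chaining condition can always be met by the usual
choice of weights in generic chaining [10], [11]. Put
$$
y_n=(\phi^*)^{-1}\big(\log(2^n|T_n|\,|T_{n-1}|)\big),\qquad
\Gamma(\delta)=\sup_{t_0\in T}\ \inf\ \sup_{t\in S(t_0,\delta)}
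\sum_{n\ge1}(1+y_n)\,\ell_n(t),
$$
where the infimum runs over the sets and maps of all chainings of
$S(t_0,\delta)$. The function $\Gamma$ depends only on $(T,d)$ and $\phi$.

\vspace{2mm}

{\bf Corollary.} {\it For every separable field satisfying (3), and all
$u\ge1$, $\delta>0$,}
$$
\max\big(Q(u),\tfrac12Q_+(u)\big)\le
\big(1+e^{u\lambda_u\Gamma(\delta)}\big)\,N(\delta)\,e^{-\phi^*(u)}.
\eqno(10)
$$

{\bf Proof.} Take $\gamma_n=2/(1+y_n)$ and let $v\ge2$, so that
$v/\gamma_n\ge v/2+y_n$. The function $\phi^*$ is superadditive on
$[0,\infty)$, being convex and zero at the origin. By (3) and Markov's
inequality, one link of level $n$ therefore contributes to $\Prob(D(v))$ at most
$$
e^{-\phi^*(v/\gamma_n)}\le e^{-\phi^*(v/2)-\phi^*(y_n)}
=\frac{e^{-\phi^*(v/2)}}{2^n|T_n|\,|T_{n-1}|}.
$$
Summing over links and levels gives (4), both for $\xi$ and for $-\xi$. For the
class of all chainings with these weights, $K=\Gamma/2$. Apply Theorem 1.
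\hfill$\Box$

\vspace{3mm}

{\bf 4. Bounds for sums of independent fields.}
Let $\eta_n$ be a separable version of $n^{-1/2}(\xi_1+\dots+\xi_n)$, where the
fields $\xi_i$ are independent and distributed as $\xi$. As in
[6, Section 4], put $\phi_n(\lambda)=n\phi(\lambda/\sqrt n)$ and
$\zeta=\sup_n\phi_n$. Denote the right side of (10) by $F(\phi,d;u,\delta)$.

\vspace{2mm}

{\bf Theorem 2.} {\it Let $\xi$ satisfy (3), and let $u\ge1$, $\delta>0$.}

{\bf A.} {\it For each $n$,}
$$
\Prob\Big(\sup_t\eta_n(t)>u\Big)\le F(\phi_n,d;u,\delta).
$$

{\bf B.} {\it Suppose that $\phi(\lambda)=O(\lambda^2)$ as $\lambda\to0$. Let
$r$ be a semi-distance such that $\xi$ satisfies (3) with $(\zeta,r)$ in place
of $(\phi,d)$, for example $r=d$. Then}
$$
\sup_n\Prob\Big(\sup_t\eta_n(t)>u\Big)\le F(\zeta,r;u,\delta).
$$

{\bf Proof.} By independence, $\eta_n$ satisfies (3) with $(\phi_n,d)$, and the
Corollary gives A. In case B, on each compact subinterval of
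$(-\lambda_0,\lambda_0)$ we have
$\phi(\lambda)\le\zeta(\lambda)\le\mathrm{const}\cdot\lambda^2$. So the even
convex function $\zeta\ge\phi$ meets the requirements of Section 2. Since
$n\zeta(\lambda/\sqrt n)=\sup_k\phi_{nk}(\lambda)\le\zeta(\lambda)$, every
$\eta_n$ satisfies (3) with $(\zeta,r)$, and the Corollary applies again.
\hfill$\Box$

\vspace{3mm}

{\bf 5. Examples.} In both examples $\phi(\lambda)=\lambda^2/2$, so that
$\phi^*(u)=u^2/2$ and $\lambda_u=u$, and $d$ is the natural distance.

\vspace{2mm}

{\bf A. The radius in (1) has to be corrected.}
{\it For every $C>0$ there is a symmetric field on a finite set which satisfies
the hypotheses of [6], including (6), and for which}
$$
Q(u)>(1+e^C)\,N\big(\Delta(C,u)\big)\,e^{-u^2/2}
$$
{\it along a sequence $u\to\infty$.} Since $N$ is nonincreasing, (1) is false
for every $C\ge1$. It also follows that the endpoint $\delta=\Delta(C,u)$ cannot
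be included in (8) in general.

\vspace{2mm}

{\sc The field.} Let $X$ have the discrete Gaussian law
$\Prob(X=k)=c\,e^{-k^2/2}$, $k\in\mathbb Z$. It is well known (see, e.g., [1])
that $\E e^{\lambda X}\le e^{\lambda^2/2}$. Indeed, by Poisson summation,
$$
e^{-\lambda^2/2}\,\E e^{\lambda X}=c\sum_ke^{-(k-\lambda)^2/2}
=c\sqrt{2\pi}\sum_je^{-2\pi^2j^2}\cos(2\pi j\lambda),
$$
and this is largest at $\lambda=0$. Fix an integer $M>4e(1+e^C)/c$. For an
integer $m\ge1$ put
$$
G(\lambda)=\E\big[(\cosh\lambda X-1)\,\ind\{|X|\ge m\}\big],\qquad
g(\lambda)=e^{\lambda^2/2}-1,
$$
so that $G\le g$. Choose $m$ so large that
$$
M\le e^{11m^2/72},\qquad M\,G(4\lambda/5)\le g(\lambda)
\quad\text{for all }\lambda. \eqno(11)
$$
To achieve the second inequality, first take $\Lambda>0$ such that
$Mg(4\lambda/5)\le g(\lambda)$ for $|\lambda|\ge\Lambda$. For
$|\lambda|\le\Lambda$ we have $G(4\lambda/5)\le\lambda^2G(\Lambda)/\Lambda^2$ and
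$g(\lambda)\ge\lambda^2/2$, while $G(\Lambda)\to0$ as $m\to\infty$.

Define $Y$ by $\Prob(Y=k)=\frac M2\Prob(X=k)$ for $|k|\ge m$, with the remaining
mass at $0$. This is possible because
$\frac M2\Prob(|X|\ge m)\le Me^{-m^2/2}\le1$. Let $J$ be uniform on
$\{1,\dots,M\}$ and independent of $Y$. On $T=\{0,1,\dots,M\}$ set
$$
\xi(0)=\frac Y5,\qquad
\xi(i)=\frac{4+\ind\{J=i\}}5\,Y,\quad 1\le i\le M.
$$

{\sc The distances.} We have $\E e^{\lambda Y}=1+\frac M2G(\lambda)$, so
$\|\xi(0)\|\le1$ by (11). For distinct $i,j\ge1$, let $V$ be one of the
symmetric variables
$$
\xi(i),\qquad\tfrac54\big(\xi(i)-\xi(0)\big),\qquad5\big(\xi(i)-\xi(j)\big).
$$
Conditioning on $J$ shows that $\E e^{\lambda V}-1$ is at most
$\frac12G(\lambda)+\frac M2G(4\lambda/5)$ in the first two cases, and equals
$G(\lambda)$ in the third. Thus $\|V\|\le1$. Also $V=Y$ when $J=i$, so
$$
\Prob(V\ge k)\ge\tfrac c2\,e^{-k^2/2}\quad\text{for all integers }k\ge m.
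\eqno(12)
$$
By Markov's inequality this excludes $\|V\|<1$. Therefore
$\sup_t\|\xi(t)\|=1$, $d(0,i)=4/5$ and $d(i,j)=1/5$. In particular,
$|\xi(t)-\xi(s)|\le d(t,s)|Y|$ for all $s,t\in T$.

{\sc The chaining condition.} In a ball $S$ with center $t_0$, take
$T_0=T_1=\{t_0\}$ and $T_n=S$ for $n\ge2$. The weights $\gamma_1=3$,
$\gamma_2=5/3$ and $\gamma_n=15\cdot2^{n-2}$ for $n\ge3$ satisfy (6). Only level
$2$ has links of positive length, so $D(v)\subset\{|Y|>3v/5\}$. With
$y=\max(m,3v/5)$, (11) gives, for every $v>0$,
$$
\Prob(D(v))\le Me^{-y^2/2}\le e^{-25y^2/72}\le e^{-v^2/8}.
$$
So these chainings are admissible. Balls of radius $\delta<1/5$ are single
points, and hence $K(\delta)=0$ for such $\delta$.

{\sc The radius.} Let $R$ be any admissible chaining of a ball with center
$t_0$ that contains a point $t\ne t_0$. We claim that $L(R)\ge d(t,t_0)/2$.
Otherwise choose $a>2$ with $aL(R)<d(t,t_0)$. The point $t$ belongs to some
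$T_n$, so outside $D(ak)$ we have
$$
\xi(t)-\xi(t_0)\le akL(R)<k\,d(t,t_0).
$$
Then (12) and (4) give $\frac c2e^{-k^2/2}\le e^{-a^2k^2/8}$ for all $k\ge m$,
which is false for large $k$. This proves the claim, and so $K(1/5)\ge1/10$ and
$K_0\ge K(4/5)\ge2/5$. For $u^2\ge5C$ it follows that
$$
\Delta(C,u)=1/5\le K_0/2,\qquad N\big(\Delta(C,u)\big)=2.
$$

{\sc The tail.} If $Y>0$, then $\max_t\xi(t)=Y$. Take $u=k-1/k$ with $k\ge m$ a
large integer. Then $k^2/2\le u^2/2+1$, and
$$
Q(u)\ge\Prob(Y=k)=\frac{Mc}2\,e^{-k^2/2}\ge\frac{Mc}{2e}\,e^{-u^2/2}
>2(1+e^C)\,e^{-u^2/2}.
$$
This is the required inequality. \hfill$\Box$

In this example $K$ has a jump. We do not decide whether further regularity
assumptions on $K$ would restore (1) for $C>1$.

\vspace{3mm}

{\bf B. Gaussian fields.} Let $\xi$ be Gaussian. If a chaining has a link of
positive length at level $n$, then $\Prob(D(v))\ge\Prob(Z>v/\gamma_n)$, where
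$Z$ is standard normal. Letting $v\to\infty$ in (4) forces $\gamma_n\le2$. Under
(6) this can happen for at most one level $n$. Every point of the ball is then
at distance zero from the finite set $T_0\cup T_n$. So (4) and (6) together
exclude even Brownian motion on $[0,1]$.

The Corollary does apply to Brownian motion. Here $d(t,s)=|t-s|^{1/2}$, a ball of
radius $\delta\le1$ is an interval of length at most $2\delta^2$, and
$N(\delta)\le\delta^{-2}$. For $n\ge1$ let $T_n$ be the uniform grid of $2^n+1$
points in this interval. Then $\ell_n(t)\le3\delta\,2^{-n/2}$ and
$y_n=O(\sqrt n)$, so $\Gamma(\delta)\le b\,\delta$ with an absolute constant
$b$. Taking $\delta=u^{-2}$ in (10) gives
$$
Q(u)\le(1+e^b)\,u^4\,e^{-u^2/2},\qquad u\ge1.
$$
The coefficient $1/2$ in the exponent is exact, since $Q(u)\ge\Prob(Z>u)$.

\vspace{5mm}

\begin{center}
{\bf REFERENCES}
\end{center}

\begin{enumerate}
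\item {\sc Canonne C.L., Kamath G., Steinke T.} (2020). The discrete Gaussian
for differential privacy. {\it Advances in Neural Information Processing
Systems} {\bf 33}.

\item {\sc Dirksen S.} (2015). Tail bounds via generic chaining.
{\it Electron. J. Probab.} {\bf 20}, no. 53, 1--29.

\item {\sc Fernique X.} (1975). R\'egularit\'e des trajectoires des fonctions
al\'eatoires gaussiennes. {\it Lecture Notes in Math.} {\bf 480}, 1--96.
Springer, Berlin.

\item {\sc Kozachenko Yu.V., Ostrovsky E.I.} (1985). Banach spaces of random
variables of subgaussian type (in Russian). {\it Theory Probab. Math. Statist.}
{\bf 32}, 43--57.

\item {\sc Ostrovskii E.I.} (1998). Estimates of the distribution of the maximum
of a random field. {\it Theory Probab. Appl.} {\bf 42}, 302--310.

\item {\sc Ostrovsky E., Rogover E.} (2008). Exact exponential bounds for the
random field maximum distribution via the majoring measures (generic chaining).
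arXiv:0802.0349.

\item {\sc Ostrovsky E., Sirota L.} (2013). Simplification of the majorizing
measures method, with development. arXiv:1302.3202.

\item {\sc Ostrovsky E., Sirota L.} (2014). Uniform measures on the arbitrary
compact metric spaces, with applications. arXiv:1403.5725.

\item {\sc Rockafellar R.T.} (1970). {\it Convex Analysis.} Princeton University
Press, Princeton.

\item {\sc Talagrand M.} (1996). Majorizing measures: the generic chaining.
{\it Ann. Probab.} {\bf 24}, 1049--1103.

\item {\sc Talagrand M.} (2005). {\it The Generic Chaining.} Springer, Berlin.
\end{enumerate}

\end{document}
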